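\documentclass[DIV=14,letterpaper]{scrartcl}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}
\allowdisplaybreaks

\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{pro}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\numberwithin{equation}{section}

\newcommand{\V}[1]{\mathbf{#1}}
\newcommand{\Sp}{\mathbb{S}^2}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\cof}{cof}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\sym}{sym}
\DeclareMathOperator{\dv}{div}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\re}{Re}

\title{Pressure locking under a stiff membrane: a sharp logarithmic law for the inf-sup constant of coated star-shaped poroelastic bodies}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\noindent\textbf{Abstract.}
Block preconditioners for poroelasticity with a traction boundary rest on an inf-sup condition that includes the constant pressure. We study the inf-sup constant $\beta(\tau)$ of a smooth body coated by a membrane of stretching stiffness $\tau\to\infty$, a model of the spinal cord inside the pia mater. Among unclamped simply connected planar bodies, only the disc degenerates. We prove that three dimensions are different: $\beta(\tau)^2\le C/\log\tau$ for almost every star-shaped body. The logarithm is sharp. Positively curved bodies have $\beta(\tau)^2\asymp1/\tau$, but this law fails for a Baire generic nonconvex, unclamped, star-shaped body, and $\beta(\tau)^2\asymp1/\log\tau$ on a nonempty open set of such bodies. The proof identifies the critical regularity for infinitesimal rigidity. Almost every star-shaped surface has only trivial infinitesimal bendings in $H^{1/2}$, whereas each surface in the open set has a volume-changing one in $H^s$ for all $s<1/2$. We also show that a rank-two correction of the usual Schur complement approximation gives MINRES convergence independent of $\tau$, the mesh size, and the locking parameter, for any discretization that is inf-sup stable under Dirichlet conditions.

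\vspace{5pt}
\noindent\textbf{Keywords:}
Poroelasticity, Schur complement preconditioning, Inf-sup constant, Elastic membrane, Infinitesimal rigidity

\vspace{5pt}
\noindent\textbf{Mathematics Subject Classification (2020):}
65F08, 65N30, 74F10, 74K15, 53A05, 35M10

\section{Introduction}

Let $\Omega\subset\mathbb{R}^d$, $d=2,3$, be a bounded domain with smooth boundary $\Gamma$, filled with a medium that obeys Biot's equations
\begin{equation}
\begin{cases}
-\nabla\cdot\big(2\mu\,\varepsilon(\V u)+\lambda(\nabla\cdot\V u)\V I\big)+\alpha\nabla p=\V f,\\
\partial_t(\alpha\nabla\cdot\V u+c_0p)-\nabla\cdot(\kappa\nabla p)=s.
\end{cases}
\label{biot}
\end{equation}
Here $\V u$ is the displacement, $\varepsilon(\V u)$ is its symmetric gradient, $p$ is the fluid pressure, and the coefficients are positive constants. A membrane that resists stretching but not bending is bonded to $\Gamma$ \cite{GM}. The shear energy is then $\mu\,a_\tau(\V u,\V u)$, where
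\[
a_\tau(\V u,\V u)=\|\varepsilon(\V u)\|_{L^2(\Omega)}^2+\tau\|\gamma(\V u)\|_{L^2(\Gamma)}^2 .
\]
The membrane strain $\gamma(\V u)$ is the restriction of $\varepsilon(\V u)$ to the tangent spaces of $\Gamma$, and it depends only on the trace of $\V u$. A layer of thickness $\delta$ and shear modulus $K\mu$ corresponds to $\tau\approx K\delta$.

The body is clamped on a closed set $\Gamma_D\neq\Gamma$, which is empty or has nonempty interior. Tractions are given on $\Gamma_N=\Gamma\setminus\Gamma_D$. Let
\[
\V V=\{\V u\in H^1(\Omega)^d:\ \V u=\V 0\text{ on }\Gamma_D,\ \gamma(\V u)\in L^2(\Gamma)\},
\]
taken modulo rigid motions if $\Gamma_D=\emptyset$. In the locking regime $\lambda\to\infty$, stability and the conditioning of block preconditioners are governed by
\[
\beta(\tau)=\inf_{q\in L^2(\Omega)}\ \sup_{\V u\in\V V}\frac{(q,\nabla\cdot\V u)}{\|q\|\,a_\tau(\V u,\V u)^{1/2}} .
\]

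Our starting point is the work of Huang and Wang \cite{HW} on uncoated bodies. They separate two scenarios. Under pure Dirichlet conditions the constant pressure produces a small eigenvalue, which they remove by a rank-one regularization (see also \cite{LMW}). When part of the boundary carries a traction, no such eigenvalue occurs. Their analysis assumes constant coefficients, but their main application is a cross-section of the spinal cord surrounded by a pia mater that is 460 times stiffer. The solvers perform well in that planar test. This raises the question whether the traction scenario survives a stiff coating, or whether the coating turns it into the Dirichlet scenario.

The question is geometric. An inextensible coating permits only \emph{infinitesimal bendings}, that is, boundary displacements with $\gamma(\V u)=0$. The constant pressure stays under control if one of them changes the enclosed volume. In the plane such a bending exists except for circles (Proposition~\ref{pro:plane}). In space the bendings of a nonconvex surface solve an equation of mixed elliptic--hyperbolic type, and the energy of the body controls them only in $H^{1/2}(\Gamma)$.

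We treat smooth star-shaped bodies in $\mathbb{R}^3$. These are the sets
\[
\Omega_m=\{r\omega:\ \omega\in\Sp,\ 0\le r<1/m(\omega)\},
\]
where the \emph{gauge} $m$ is a positive function in $C^\infty(\Sp)$. Gauges carry the $C^\infty$ topology. The main results are as follows, with constants that depend on the body.

\begin{itemize}
\item For every gauge $m$ and almost every $t>-\min m$, the body $\Omega_{m+t}$ satisfies $\beta(\tau)^2\le C/\log\tau$, and all its infinitesimal bendings in $H^{1/2}$ are rigid motions (Theorem~\ref{thm:ae}). This is the meaning of ``almost every body'' in this paper.
\item For $\Gamma_D=\emptyset$ and a residual set of nonconvex gauges, $\tau\beta(\tau)^2\to\infty$ (Theorem~\ref{thm:generic}). Positively curved bodies have $\beta(\tau)^2\asymp1/\tau$ instead.
\item For $\Gamma_D=\emptyset$ and a nonempty open set of nonconvex gauges, $\beta(\tau)^2\asymp1/\log\tau$. Each of these surfaces has a volume-changing infinitesimal bending in $H^s$ for all $s<1/2$ (Theorem~\ref{thm:log}). Some of them are arbitrarily close to a convex surface (Proposition~\ref{pro:example}).
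\end{itemize}

Thus both the rate and the exponent $1/2$ in the first result are optimal, and planar experiments do not predict the behavior in three dimensions. As in the Dirichlet scenario, only the constant mode is affected, and a low-rank correction repairs the preconditioner (Proposition~\ref{pro:prec}).

Three lines of earlier work are related to these results. The first concerns inf-sup conditions. Olshanskii and Reusken \cite{OR} prove a contrast-independent one for two fixed subdomains, with Dirichlet conditions and a normalized pressure. For fluid membranes, which preserve only area, Buscaglia \cite{Bus} shows that the sphere is the only degenerate shape. Our planar result is the elementary counterpart of this. A solid membrane preserves the whole metric and behaves very differently.

The second line is rigidity theory. Closed surfaces of positive curvature are infinitesimally rigid by the theorem of Liebmann, Blaschke and Weyl \cite[Theorem~3.3]{Izm}. So are almost all triangulated spheres \cite{Gluck}, but not all smooth surfaces \cite{CV}. Aleksandrov \cite{Ale} studied the variation of volume under infinitesimal bendings. Recent results on nonconvex surfaces include \cite{GQRZ,Rev}, and the singular behavior of membranes near asymptotic curves is a theme of shell theory \cite{SMB}. We know of no earlier rigidity result at the regularity $H^{1/2}$ for nonconvex surfaces without symmetry, and of no earlier rate for $\beta(\tau)$ on them. The scalar operator that we use is classical. It is Hilbert's mixed volume operator of the polar dual, whose link with bendings is explained in \cite{Izm}.

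The third line is the analysis of internal wave attractors by Colin de Verdi\`ere and Saint-Raymond \cite{CS,CdV} and by Dyatlov and Zworski \cite{DZ}. Our lower bound borrows their escape functions and limiting absorption method. Our upper bound needs no dynamical hypothesis. It rests on two observations: the shape parameter $t$ acts as a spectral parameter, and an average of resolvents over dyadic scales gains a logarithm exactly in $H^{1/2}$.

Section~\ref{sec:schur} reduces the Schur complement to one number and gives the preconditioner. Section~\ref{sec:sphere} transfers the problem to the sphere. Sections~\ref{sec:ae} and~\ref{sec:nonconvex} prove the upper and lower bounds, and Section~\ref{sec:concl} states what remains open.

\section{The Schur complement of the coated body}
\label{sec:schur}

Define the flux and the normalized compliance
\[
\Phi(\V u)=\int_\Gamma\V u\cdot\V n,\qquad
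\theta(\tau)=\sup_{\V u\in\V V}\frac{\Phi(\V u)^2}{|\Omega|\,a_\tau(\V u,\V u)} .
\]
Testing with one smooth field of nonzero flux, and using $|\nabla\cdot\V u|^2\le d|\varepsilon(\V u)|^2$, gives
\begin{equation}
c/(1+\tau)\le\theta(\tau)\le d .
\label{trivial}
\end{equation}
We write $\bar q$ for the mean of $q$ over $\Omega$.

\begin{lem}
\label{lem:schur}
Let $\V V_h\subset\V V$ and $Z_h\subset L^2(\Omega)$ be subspaces with $1\in Z_h$. Assume that
\begin{equation}
\sup_{\V u\in\V V_h\cap H^1_0(\Omega)^d}\frac{(q,\nabla\cdot\V u)}{\|\varepsilon(\V u)\|}\ge\beta_0\|q-\bar q\|,\qquad q\in Z_h .
\label{dirichlet}
\end{equation}
Put $S(q)=\sup_{\V u\in\V V_h}(q,\nabla\cdot\V u)^2/a_\tau(\V u,\V u)$ and $\theta_h=S(1)/|\Omega|\le\theta(\tau)$. Then
\[
S(q)\asymp\|q-\bar q\|^2+\theta_h\|\bar q\|^2,\qquad q\in Z_h,
\]
with constants that depend only on $\beta_0$ and $d$. In particular, $\beta(\tau)^2\asymp\theta(\tau)$ uniformly in $\tau$.
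\end{lem}

\begin{proof}
The function $S^{1/2}$ is a seminorm, $S(q)\le d\|q\|^2$, and $S(\bar q)=\theta_h\|\bar q\|^2$. This gives the upper bound. Since $\gamma$ vanishes on $H_0^1(\Omega)^d$, we have $S(q)\ge\beta_0^2\|q-\bar q\|^2$. Hence
\[
\theta_h\|\bar q\|^2\le2S(q)+2d\|q-\bar q\|^2\le(2+2d\beta_0^{-2})S(q).
\]
The last statement follows from \eqref{trivial}, since \eqref{dirichlet} holds for $\V V$ and $L^2(\Omega)$.
\end{proof}

Now let the spaces be finite dimensional. Denote by $A_\tau$, $B$, and $M$ the matrices of $a_\tau$, $(q,\nabla\cdot\V u)$, and the inner product of $Z_h$. Let $\epsilon=2\mu/\lambda$. In terms of the displacement, the scaled fluid pressure, and the scaled total pressure, an implicit Euler step for \eqref{biot} has the matrix and Schur complement
\[
\mathcal A=\begin{bmatrix}A_\tau&0&-B^T\\0&-D-\epsilon M&\epsilon M\\-B&\epsilon M&-\epsilon M\end{bmatrix},\qquad
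\mathcal S=\begin{bmatrix}D+\epsilon M&-\epsilon M\\-\epsilon M&\epsilon M+BA_\tau^{-1}B^T\end{bmatrix}.
\]
Here $D$ is the symmetric positive definite matrix of storage and diffusion. For $\tau=0$ this is the reduced three-field system of \cite{HW}, up to a sign convention.

The approximation of $\mathcal S$ used in \cite{HW} for traction boundaries is $\operatorname{diag}(D+\epsilon M,M)$. Let $\V 1$ represent the constant function. Testing with $(0,\V 1)$ and $(\V 1,0)$ shows that the condition number of $\mathcal S$ relative to this approximation is at least
\begin{equation}
1/(\epsilon+\theta(\tau)).
\label{cond}
\end{equation}
To correct it, set $M_1=M\V 1\V 1^TM/|\Omega|$, $M_0=M-M_1$, and
\[
\hat{\mathcal S}=\begin{bmatrix}D+\epsilon M&-\epsilon M_1\\-\epsilon M_1&M_0+(\epsilon+\theta_h)M_1\end{bmatrix}.
\]
The correction has rank at most two, and $\theta_h$ costs one solve with $A_\tau$. It is a variant of the rank-one devices in \cite{LMW,HW}.

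\begin{pro}
\label{pro:prec}
Assume \eqref{dirichlet} and $0<\epsilon\le\epsilon_0$. The moduli of the eigenvalues of $\operatorname{diag}(A_\tau,\hat{\mathcal S})^{-1}\mathcal A$ lie between positive constants that depend only on $\beta_0$, $d$, and $\epsilon_0$. The convergence rate of preconditioned MINRES is therefore bounded in terms of these three numbers.
\end{pro}

\begin{proof}
Split $p,z\in Z_h$ into their means and their mean-free parts $p_0,z_0$. By Lemma~\ref{lem:schur}, the quadratic form of $\mathcal S$ is equivalent to
\[
p^TDp+\big(\epsilon\|p_0-z_0\|^2+\|z_0\|^2\big)+\epsilon\|\bar p-\bar z\|^2+\theta_h\|\bar z\|^2 .
\]
The bracket is within a factor $2+2\epsilon_0$ of $\epsilon\|p_0\|^2+\|z_0\|^2$. Thus $\mathcal S$ and $\hat{\mathcal S}$ are spectrally equivalent.

Symmetric scaling of $\mathcal A$ by $\operatorname{diag}(A_\tau,\mathcal S)$ gives $\left[\begin{smallmatrix}I&C^T\\C&CC^T-I\end{smallmatrix}\right]$ with $\|C\|\le1$. The singular value decomposition of $C$ splits this matrix into entries $\pm1$ and $2\times2$ blocks with determinant $-1$ and trace in $[0,1]$. Its eigenvalues thus have moduli between $(\sqrt5-1)/2$ and $(\sqrt5+1)/2$. Replacing $\mathcal S$ by $\hat{\mathcal S}$ changes them by bounded factors. The standard MINRES estimate \cite{ESW} completes the proof.
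\end{proof}

The proposition uses only that the membrane term is nonnegative and vanishes on fields with zero trace. It therefore also covers Bernardi--Raugel elements \cite{BR} on polyhedral meshes, with any such term. The rest of the paper determines $\theta(\tau)$, beginning with the planar case.

\begin{pro}
\label{pro:plane}
Let $d=2$, let $\Omega$ be simply connected, and let $\Gamma_N$ be connected. If $\Gamma_N$ is a circle or a circular arc, then $\theta(\tau)\asymp1/(1+\tau)$. Otherwise $\theta(\tau)\asymp1$.
\end{pro}

\begin{proof}
In tangential and normal components, $\gamma(\V u)=u_t'+ku_n$, where $k$ is the curvature. If $k=k_0\ne0$ on $\Gamma_N$, then $\Phi(\V u)=k_0^{-1}\int_\Gamma\gamma(\V u)$, so $\theta(\tau)\le C/\tau$. Otherwise some $u_n\in C_c^\infty(\Gamma_N)$ has $\int ku_n=0$ and $\int u_n=1$. Integrating $u_t'=-ku_n$ and extending into $\Omega$ gives $\V u\in\V V$ with $\gamma(\V u)=0$ and $\Phi(\V u)=1$. The remaining bounds are in \eqref{trivial}.
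\end{proof}

\section{Reduction to a scalar equation on the sphere}
\label{sec:sphere}

From now on $d=3$ and $\Omega=\Omega_m$. We parametrize $\Gamma$ by $\V x(\omega)=\omega/m(\omega)$. Let $g$ be the round metric of $\Sp$. Derivatives of fields on $\Sp$, and the inner product $\ip{\cdot}{\cdot}$, refer to $g$. For a symmetric tensor $Q$ let $\cof Q=(\tr Q)g-Q$. For functions on $\Sp$ define
\[
Q_\chi=\nabla^2\chi+\chi g,\qquad P_m\chi=\cof Q_m:Q_\chi,\qquad f_m=\tfrac16(\Delta+2)m^{-2}.
\]
The tensor $Q_m$ is a positive multiple of the second fundamental form of $\Gamma$. We call $m$ \emph{nonconvex} if $Q_m$ has a negative eigenvalue somewhere.

The identity $\dv\nabla^2\chi=\nabla\Delta\chi+\nabla\chi$ shows that $\dv\cof Q_\chi=0$. Hence $P_m$ is formally self-adjoint. It is linear in $m$, and
\[
P_m\chi=P_\chi m,\qquad P_1=\Delta+2 .
\]
Let $Y_1$ be the space of linear functions $\V a\cdot\omega$. Since $Q_\chi=0$ for $\chi\in Y_1$, the range of $P_m$ is orthogonal to $Y_1$, and so is $f_m$.

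Write a displacement of $\Gamma$ as $\V u\circ\V x=\varphi\,\omega+U$ with $U$ tangent to $\Sp$. Put
\[
W=mU-\varphi\nabla m,\qquad E=m^2\,\V x^*\gamma(\V u).
\]

\begin{lem}
\label{lem:identity}
For $\V u\in L^2(\Gamma)^3$ and $\chi\in C^\infty(\Sp)$, the following hold in the sense of distributions:
\begin{align}
E&=\sym\nabla W+\varphi Q_m,\label{strain}\\
\ip{E}{\cof Q_\chi}&=\ip{\varphi}{P_m\chi},\label{compat}\\
\Phi(\V u)&=\ip{\varphi}{f_m}+\tfrac13\ip{\tr E}{m^{-3}}.\label{flux}
\end{align}
\end{lem}

\begin{proof}
By density we may take $\V u$ smooth. For a tangent vector $e$ of $\Sp$,
\[
\partial_e\V x=m^{-1}e-m^{-2}(\partial_em)\omega,\qquad
\partial_e(\V u\circ\V x)=(\partial_e\varphi-U\cdot e)\omega+\varphi e+\nabla_eU .
\]
Their scalar product is $m^{-2}E(e,e)$. Therefore
\[
E(e,e)=m\varphi|e|^2+m\nabla_eU\cdot e+(\partial_em)(U\cdot e-\partial_e\varphi)
=\nabla_eW\cdot e+\varphi Q_m(e,e).
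\]
This is \eqref{strain}, and \eqref{compat} follows from $\dv\cof Q_\chi=0$.

The vector area element of $\Gamma$ is $m^{-3}(m\omega+\nabla m)\,d\omega$. Substituting $U=(W+\varphi\nabla m)/m$ and integrating by parts gives
\[
\Phi(\V u)=\int_{\Sp}\Big(\varphi\big(m^{-2}+m^{-4}|\nabla m|^2\big)+\tfrac13m^{-3}\dv W\Big).
\]
Now $\dv W=\tr E-\varphi\tr Q_m$, and a direct computation gives
\begin{equation}
f_m+\tfrac13m^{-3}\tr Q_m=m^{-2}+m^{-4}|\nabla m|^2 .
\label{laplace}
\end{equation}
This proves \eqref{flux}.
\end{proof}

Let $\Pi_0$ and $\Pi_1$ be the orthogonal projections onto the constants and onto $Y_1$. Let $e_0=(4\pi)^{-1/2}$, and let $\HH=Y_1^\perp$ in complex $L^2(\Sp)$. The operator
\[
N=(-\Delta-2+3\Pi_0+\Pi_1)^{1/2}\ge1
\]
is an elliptic pseudodifferential operator of order one. We use the Sobolev norms $\|v\|_s=\|N^sv\|$.

\begin{lem}
\label{lem:lift}
There is a linear map $\varphi\mapsto\V u_\varphi$, bounded from $H^s(\Sp)$ to $H^s(\Gamma)^3$ for $0\le s\le1$ and preserving smoothness, such that $\V u_\varphi$ has radial component $\varphi$ and
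\[
\|\gamma(\V u_\varphi)\|_{L^2(\Gamma)}+|\Phi(\V u_\varphi)-\ip{\varphi}{f_m}|\le C\|P_m\varphi\|_{-2}.
\]
\end{lem}

\begin{proof}
The trace-free part of $\sym\nabla$ is an elliptic operator from vector fields to trace-free symmetric tensors. It is onto, because its cokernel consists of the holomorphic quadratic differentials, and these vanish on $\Sp$. We can thus choose $W$, linear in $\varphi$ and smooth if $\varphi$ is, with
\[
\|W\|_{H^1}\le C\|\varphi\|,\qquad\sym\nabla W+\varphi Q_m=\rho g
\]
for a function $\rho$. Adding $\nabla\Pi_1\rho$ to $W$ makes $\rho$ orthogonal to $Y_1$.

Set $\V u_\varphi\circ\V x=\varphi\omega+(W+\varphi\nabla m)/m$. Then $E=\rho g$, and \eqref{compat} gives $(\Delta+2)\rho=P_m\varphi$. Hence $\|E\|\le C\|P_m\varphi\|_{-2}$. The bound on the flux follows from \eqref{flux}.
\end{proof}

\begin{pro}
\label{pro:convex}
If $\Gamma$ has positive Gauss curvature, then $\beta(\tau)^2\asymp1/(1+\tau)$.
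\end{pro}

\begin{proof}
Here $P_m$ is elliptic. If $P_m\varphi=0$, then $\V u_\varphi$ is a smooth infinitesimal bending. By \cite[Theorem~3.3]{Izm} it is a rigid motion, so $\varphi\in Y_1$. Thus $P_m\chi=f_m$ has a smooth solution. By \eqref{compat} and \eqref{flux}, $|\Phi(\V u)|\le C\|\gamma(\V u)\|$. Now use \eqref{trivial} and Lemma~\ref{lem:schur}.
\end{proof}

For general $m$ it is convenient to normalize $P_m$ to order zero. Put
\[
H_m=-N^{-1}P_mN^{-1},\qquad F_m=-N^{-1}f_m,\qquad q_m(\omega,\xi)=\frac{\cof Q_m(\xi,\xi)}{|\xi|^2}.
\]
Then $P_m\chi=f_m$ is equivalent to $H_m(N\chi)=F_m$. The operator $H_m$ is a real, self-adjoint pseudodifferential operator of order zero with principal symbol $q_m$. It vanishes on $Y_1$, and
\begin{equation}
H_{m+t}=H_m+t(I-3\Pi_0)\qquad\text{on }\HH .
\label{shift}
\end{equation}
So the shape parameter $t$ is a spectral parameter, up to a term of rank one.

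Below we use the calculus of the symbol classes $S^k$ and the operator classes $\Psi^k$ \cite[Chapter~XVIII]{Hor}. We also use that a bounded family of symbols of order $k$ on $\mathbb{R}$, applied to $N$, gives a bounded family in $\Psi^k$ with the expected principal symbols \cite[Chapter~XII]{Tay}.

\section{Analysis of the inf-sup constant: Almost every star-shaped body}
\label{sec:ae}

We call a gauge $m$ \emph{nonresonant} if
\begin{equation}
\sup_{0<\eta\le1}\eta\,\|(H_m-i\eta)^{-1}F\|^2<\infty\qquad\text{for every smooth }F\in\HH .
\label{nonres}
\end{equation}
In that case $H_m$ is injective on $\HH$, since \eqref{nonres} forces every smooth $F\in\HH$ to be orthogonal to its kernel.

\begin{lem}
\label{lem:nonres}
For every gauge $m$, the gauge $m+t$ is nonresonant for almost every $t>-\min m$.
\end{lem}

\begin{proof}
We use two classical theorems. The first is due to de Branges, Birman and Entina \cite[Section~6.1]{Yaf}. It states that if $H$ is self-adjoint and $X$ is Hilbert--Schmidt, then $X(H-s-i\eta)^{-1}X^*$ converges in norm as $\eta\downarrow0$, for almost every real $s$. The second is the Luzin--Privalov theorem \cite[Chapter~III]{Koo}. It states that a holomorphic function in the upper half-plane with nontangential limit zero on a set of positive measure vanishes identically.

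Let $R(z)=(H_m-z)^{-1}$ and $b(z)=\ip{R(z)e_0}{e_0}$. The function $b$ has positive imaginary part in the upper half-plane, so it has finite nontangential limits almost everywhere. Moreover $1+3zb(z)\to-2$ as $z\to i\infty$, and $N^{-2}$ is Hilbert--Schmidt. Hence, for almost every $t$, the following hold as $\eta\downarrow0$ with $z=-t+i\eta$: the operator $N^{-2}R(z)N^{-2}$ stays bounded, and $1-3tb(z)$ has a nonzero limit.

Fix such a $t$ and a smooth $F\in\HH$. The numbers
\[
c_\eta=\frac{3t\ip{R(z)F}{e_0}}{1-3tb(z)}
\]
stay bounded as $\eta\downarrow0$. Put $F_\eta=F+c_\eta e_0$. By \eqref{shift}, $v=R(z)F_\eta$ solves $(H_{m+t}-i\eta)v=F$. Finally,
\[
\eta\|v\|^2=\im\ip{R(z)F_\eta}{F_\eta}\le\|N^{-2}R(z)N^{-2}\|\,\|F_\eta\|_2^2\le C.\qedhere
\]
\end{proof}

A single resolvent gives an approximate solution whose residual is merely bounded in the norm we need. The next lemma shows that the residuals at different dyadic scales are almost orthogonal.

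\begin{lem}
\label{lem:average}
Let $m$ be nonresonant, and let $f\in\HH$ be smooth and real. For every integer $J\ge1$ there is a smooth real $\chi$ with
\[
\|P_m\chi-f\|_{-1/2}^2\le C/J,\qquad\|\chi\|_2^2\le C\,8^J,
\]
where $C$ does not depend on $J$.
\end{lem}

\begin{proof}
Write $H=H_m$, $F=-N^{-1}f$, $\eta_j=2^{-j}$, and $v_j=(H-i\eta_j)^{-1}F$. Each $v_j$ is smooth because $H-i\eta_j$ is elliptic, and $\|v_j\|\le C2^{j/2}$ by \eqref{nonres}. The commutator $[H,N]$ has order zero, and
\[
(H-i\eta_j)Nv_j=NF+[H,N]v_j .
\]
Hence $\|Nv_j\|\le C2^{3j/2}$. The residuals $r_j=\eta_jv_j$ therefore satisfy
\[
|\ip{Nr_j}{r_l}|\le\|Nr_j\|\,\|r_l\|\le C2^{(j-l)/2},\qquad j\le l .
\]
Summing over $j$ and $l$ gives $\|\sum_{j=1}^Jr_j\|_{1/2}^2\le CJ$.

Let $v=J^{-1}\sum_{j=1}^Jv_j$. Then $Hv-F=iJ^{-1}\sum_{j=1}^Jr_j$, so $\|Hv-F\|_{1/2}^2\le C/J$. Also $\|v\|_1^2\le C8^J$. Take $\chi=\re N^{-1}v$.
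\end{proof}

\begin{thm}
\label{thm:ae}
Every body with a nonresonant gauge has the following two properties. In particular, $\Omega_{m+t}$ has them for every gauge $m$ and almost every $t>-\min m$.
\begin{itemize}
\item[(a)] For any $\Gamma_D$ and all $\tau\ge2$, $\ \beta(\tau)^2\le\theta(\tau)\le C/\log\tau$.
\item[(b)] Every $\V u\in H^{1/2}(\Gamma)^3$ with $\gamma(\V u)=0$ is a rigid motion.
\end{itemize}
\end{thm}

\begin{proof}
Denote the nonresonant gauge by $m$.

(a) The first inequality follows by taking $q=1$. For the second we may assume $\Gamma_D=\emptyset$ and $\tau\ge16$. Subtracting a rigid motion from $\V u\in\V V$ changes neither $\Phi$ nor $a_\tau$. By Korn's inequality and the trace theorem we may thus assume $\|\varphi\|_{1/2}\le C\|\varepsilon(\V u)\|$. From \eqref{compat} and \eqref{flux},
\[
\Phi(\V u)=\ip{E}{\cof Q_\chi+\tfrac13m^{-3}g}+\ip{\varphi}{f_m-P_m\chi}.
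\]
Take $\chi$ from Lemma~\ref{lem:average} with $f=f_m$. Then
\[
\Phi(\V u)^2\le C\big(8^J/\tau+1/J\big)\,a_\tau(\V u,\V u).
\]
The choice $J=\lfloor\log_{16}\tau\rfloor$ gives $8^J/\tau\le\tau^{-1/4}$ and proves (a).

(b) By \eqref{compat}, $\ip{\varphi}{P_m\chi}=0$ for all smooth $\chi$. Since $\varphi\in H^{1/2}$, Lemma~\ref{lem:average} with $J\to\infty$ gives $\ip{\varphi}{f}=0$ for all smooth $f\in\HH$. Thus $\varphi=\V a\cdot\omega$. After subtracting the translation $\V a$ we have $\varphi=0$, and \eqref{strain} gives $\sym\nabla W=0$. Hence $W=\V b\times\omega$ for some $\V b\in\mathbb{R}^3$, and $\V u=\V b\times\V x$.
\end{proof}

By \eqref{cond}, the uncorrected Schur complement approximation is therefore not uniform in $\lambda$ and $\tau$ for almost any star-shaped body. The upper bound also holds when the coating is a layer with a discontinuous modulus, as in \cite{HW}.

\begin{cor}
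Let $\Omega$ have a nonresonant gauge, and let $0<\delta\le1$ and $K\delta\ge2$. On $\Omega'=(1+\delta)\Omega$ put $\mu=1$ in $\Omega$ and $\mu=K$ elsewhere. Then, with $C$ independent of $K$ and $\delta$,
\[
\inf_{q\in L^2(\Omega')}\ \sup_{\V u\in H^1(\Omega')^3}
\frac{(q,\nabla\cdot\V u)^2}{\|\mu^{-1/2}q\|^2\,\|\mu^{1/2}\varepsilon(\V u)\|^2}\le\frac{C}{\log(K\delta)} .
\]
\end{cor}

\begin{proof}
Let $q$ be the average of the indicator functions of $s\Omega$ over $s\in[1,1+\delta]$. Then $\|\mu^{-1/2}q\|^2\ge|\Omega|$. For smooth $\V u$, Theorem~\ref{thm:ae} applied to $\V u(s\,\cdot)$ with $\tau=K\delta$ gives
\[
\Big(\int_{s\Omega}\nabla\cdot\V u\Big)^2\le\frac{C}{\log(K\delta)}\Big(\|\varepsilon(\V u)\|^2_{L^2(\Omega')}+K\delta\|\varepsilon(\V u)\|_{L^2(s\Gamma)}^2\Big).
\]
Average over $s$, and use Jensen's inequality, the coarea formula, and density.
\end{proof}

\section{Analysis of the inf-sup constant: Nonconvex bodies}
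\label{sec:nonconvex}

Throughout this section $\Gamma_D=\emptyset$.

\subsection{Generic failure of the convex law}

The convex law $\theta\asymp1/\tau$ came from a solution of $P_m\chi=f_m$. We show that a generic nonconvex body has no such solution of finite energy. The tool is the following continuation lemma.

\begin{lem}
\label{lem:cont}
Let $T_0,T_1$ be bounded operators on $\HH$. Assume that $T(z)=T_0+zT_1$ is invertible with $\|T(z)^{-1}\|\le4/|\im z|$ for nonreal $z$ with $|z|<r$.
\begin{itemize}
\item[(a)] $T(s)$ is injective for all but countably many $s\in(-r,r)$.
\item[(b)] Let $F(z)\in\HH$ be holomorphic with $\|F'(z)\|\le L$ for $|z|<r$. Suppose that for every $s\in(-r,r)$ there is $v_s$ with $T(s)v_s=F(s)$ and $\|v_s\|\le\Lambda$. Then $v(z)=T(z)^{-1}F(z)$ extends holomorphically to $|z|<r$, and $\|v(z)\|\le\Lambda+4(L+\Lambda\|T_1\|)$.
\end{itemize}
\end{lem}

\begin{proof}
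(a) Let $w$ and $w'$ be unit vectors in the kernels of $T(s)$ and $T(s')$, with $s\ne s'$. The operator $i\eta T(s+i\eta)^{-1}T_1$ has norm at most $4\|T_1\|$. It fixes $w$ and multiplies $w'$ by $i\eta/(s-s'+i\eta)$. Letting $\eta\to0$ gives $1\le4\|T_1\|\,\|w-w'\|$. Since $\HH$ is separable, (a) follows.

(b) With $s=\re z$ we have
\[
T(z)(v(z)-v_s)=F(z)-F(s)-(z-s)T_1v_s ,
\]
which gives the bound. If $T(s)$ is injective, then $v(s+i\eta)\to v_s$ weakly as $\eta\to0$ from either side, because every weak limit solves $T(s)v=F(s)$. So $v$ is bounded, and its boundary values from the two sides agree almost everywhere. Morera's theorem gives the extension.
\end{proof}

\begin{lem}
\label{lem:meager}
The nonconvex gauges $m$ for which $H_mv=F_m$ has a solution $v\in L^2(\Sp)$ form a meager set.
\end{lem}

\begin{proof}
The set of gauges that have a solution $v\in\HH$ with $\|v\|\le\Lambda$ is closed, by weak compactness. Suppose that for some $\Lambda$ it contains a nonempty open set $\mathcal U$ of nonconvex gauges. We derive a contradiction. By Lemma~\ref{lem:nonres} we can fix $m\in\mathcal U$ with $H_m$ injective on $\HH$. The formulas for $H_m$ and $F_m$ will also be used for complex functions near $m$.

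\emph{Step 1: a resolvent bound.}
By injectivity and weak compactness, there is $\delta>0$ such that every unit vector $v\in\HH$ with $\|H_mv\|\le\delta$ has $3\|\Pi_0v\|^2\le1/2$. Recall that $H_1=I-3\Pi_0$ on $\HH$. For real $\psi$ in a small neighborhood $\mathcal V$ of the constant $1$, these vectors therefore satisfy $\ip{H_\psi v}{v}\ge1/4$.

Let $T(z)=H_{m+t}+zH_\psi$, where $t$ is real and $|t|,|z|<r$. If $r$ is small, each unit vector $v\in\HH$ satisfies
\[
\|T(z)v\|\ge\delta/2\qquad\text{or}\qquad|\im\ip{T(z)v}{v}|\ge|\im z|/4 .
\]
The same holds for $T(z)^*=T(\bar z)$. Hence $\|T(z)^{-1}\|\le4/|\im z|$. We shrink $r$ and $\mathcal V$ so that also $|m+t+z\psi|\ge\frac12\min m$, and $m+t+z\psi\in\mathcal U$ when $z$ is real.

\emph{Step 2: the solution is holomorphic in the shape parameter.}
Apply Lemma~\ref{lem:cont} with $t=0$ and $\psi=1$. It gives a bounded holomorphic function $v(z)\in\HH$ with $H_{m+z}v(z)=F_{m+z}$. For nonreal $z$, $v(z)$ is smooth by ellipticity. Commuting with $N^j$ gives
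\[
\|v(z)\|_j\le C_j|\im z|^{-1}\big(1+\|v(z)\|_{j-1}\big),
\]
and so $\|v(z)\|_j\le C_j|\im z|^{-j}$. On a circle $|z|=r_1<r$ we have $|z^2-r_1^2|=2r_1|\im z|$. Cauchy's formula for $(z^2-r_1^2)^jv(z)$ then shows that $v$ is holomorphic with values in every $H^j$. Put
\[
\chi(z)=N^{-1}v(z),\qquad\sigma_z=\cof Q_{\chi(z)}+\tfrac13(m+z)^{-3}g .
\]

\emph{Step 3: differentiation in the shape.}
Fix $\psi\in\mathcal V$. Lemma~\ref{lem:cont} gives solutions $v(t,z)$ of
\[
H_{m+t+z\psi}\,v(t,z)=F_{m+t+z\psi}
\]
that are holomorphic in $z$ and bounded uniformly in $t$ and $z$. By part (a) of that lemma, $v(t,0)=v(t)$ for all but countably many $t$. For these $t$, differentiation at $z=0$ and the symmetry $P_\psi\chi=P_\chi\psi$ give
\[
H_{m+t}\,\partial_zv(t,0)=N^{-1}L(t)\psi,\qquad
L(z)\psi=P_{\chi(z)}\psi+\tfrac13(\Delta+2)\big((m+z)^{-3}\psi\big).
\]
By Cauchy's estimate, $\partial_zv(t,0)$ is bounded uniformly in $t$. By weak compactness, the equation $H_{m+t}v=N^{-1}L(t)\psi$ then has uniformly bounded solutions for all $|t|<r$. Since $\mathcal V$ spans $C^\infty(\Sp)$, this holds for every smooth $\psi$, with a bound that depends on $\psi$.

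Let $\mathcal K(z)=N^{-1}L(z)N^{-1}$. This is a holomorphic family in $\Psi^0$, with range in $\HH$ and principal symbol $-\sigma_z(\xi,\xi)/|\xi|^2$. By Lemma~\ref{lem:cont}, $H_{m+z}^{-1}\mathcal K(z)\psi$ extends holomorphically to $|z|<r/2$ for each smooth $\psi$. With $r_1=r/4$ we obtain
\begin{equation}
\oint_{|z|=r_1}(z^2-r_1^2)\,H_{m+z}^{-1}\mathcal K(z)\psi\,dz=0 .
\label{contour}
\end{equation}
By Step 1, the integrand has norm at most $C\|\psi\|$.

\emph{Step 4: testing at a parabolic point.}
The tensor $Q_m$ is positive definite at a minimum of $m$ and has a negative eigenvalue elsewhere. It is therefore singular at some point $\omega_0$. There $Q_m=k\,\xi_0\otimes\xi_0$ for a real $k$ and a unit vector $\xi_0$, and $q_m(\omega_0,\xi_0)=0$.

Choose smooth unit vectors $\psi_n\in\HH$ that concentrate at $(\omega_0,\xi_0)$. For instance, take wave packets of frequency $n\xi_0$ and width $n^{-1/2}$, project them onto $\HH$, and normalize. For nonreal $z$ we then have, in $L^2$,
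\[
H_{m+z}\psi_n-z\psi_n\to0,\qquad\mathcal K(z)\psi_n+\sigma_z(\xi_0,\xi_0)\psi_n\to0 .
\]
Put $\psi=\psi_n$ in \eqref{contour} and pair with $\psi_n$. Dominated convergence gives
\[
\oint_{|z|=r_1}(z^2-r_1^2)\,\sigma_z(\xi_0,\xi_0)\,\frac{dz}{z}=0 .
\]
Thus $\sigma_0(\xi_0,\xi_0)=0$, and so $\sigma_0:Q_m=0$ at $\omega_0$. But $\sigma_0:Q_m=f_m+\frac13m^{-3}\tr Q_m$ is positive by \eqref{laplace}. This is the contradiction.
\end{proof}

\begin{thm}
\label{thm:generic}
Let $\Gamma_D=\emptyset$. For all nonconvex gauges outside a meager set, $\tau\beta(\tau)^2\to\infty$ as $\tau\to\infty$.
\end{thm}

\begin{proof}
The function $\tau\theta(\tau)$ is nondecreasing. If it is bounded, then $|\Phi(\V u)|\le C\|\gamma(\V u)\|$ for all smooth $\V u$. Lemma~\ref{lem:lift} then gives $|\ip{\varphi}{f_m}|\le C\|P_m\varphi\|_{-2}$ for all smooth $\varphi$. By the Hahn--Banach theorem, $P_m\chi=f_m$ has a solution $\chi\in H^2$. So $m$ lies in the meager set of Lemma~\ref{lem:meager}. Lemma~\ref{lem:schur} completes the proof.
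\end{proof}

In mechanical terms, a generic nonconvex star-shaped membrane cannot balance a uniform pressure by any square integrable stress.

\subsection{The logarithmic law}

Following \cite{CS,CdV}, an \emph{escape function} for $m$ is a smooth real function $G$ on $T^*\Sp\setminus0$, positively homogeneous of degree one, such that the Poisson bracket $\{q_m,G\}$ is positive wherever $q_m=0$. Let $\mathcal O$ be the set of nonconvex gauges that have one. This set is open, since the same $G$ serves for all nearby gauges.

The next two lemmas are a form of the limiting absorption principle of \cite{Mou,CdV,DZ}. We prove them because we need the endpoint norm of Agmon and H\"ormander \cite{AH} and uniformity in $m$. Let $\Pi_{\le R}$ be the spectral projection of $N$ onto $[1,R]$, and set
\[
\|v\|_*^2=\sup_{R\ge1}R^{-1}\|\Pi_{\le R}v\|^2 .
\]
Summation over dyadic intervals gives, for $R\ge2$ and $s>1/2$,
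\begin{equation}
\|\Pi_{\le R}v\|_{-1/2}^2\le C\log R\,\|v\|_*^2,\qquad
\|v-\Pi_{\le R}v\|_{-s}^2\le C_sR^{1-2s}\|v\|_*^2 .
\label{dyadic}
\end{equation}

\begin{lem}
\label{lem:comm}
Let $m\in\mathcal O$, $H=H_m$, and $k\ge0$. There are self-adjoint operators $X_R\in\Psi^0$, $R\ge1$, which form a bounded family in $\Psi^k$, such that for all smooth $v$
\begin{equation}
C\Big(|\ip{Hv}{X_Rv}|+\|Hv\|_{(k-1)/2}^2+\|v\|_{k/2-1}^2\Big)\ge
\begin{cases}
R^{k-1}\|\Pi_{\le R}v\|^2,&k\le1,\\
\|\Pi_{\le R}v\|_{(k-1)/2}^2,&k\ge1.
\end{cases}
\label{comm}
\end{equation}
Moreover, if $v\in H^{-1/2}$ and $Hv$ is smooth, then $v$ is smooth and
\begin{equation}
\|v\|_{s+1/2}\le C_s\big(\|Hv\|_{s+2}+\|v\|_s\big),\qquad s\ge-1/2 .
\label{boot}
\end{equation}
The constants do not depend on $R$. For each $k$ and $s$ they are uniform on a neighborhood of $m$.
\end{lem}

\begin{proof}
Write $q=q_m$ and $\hat G=G/|\xi|$. We have $|\xi|\{q,\hat G\}=\{q,G\}-\hat G\{q,|\xi|\}$. By compactness there are $c,\delta_0>0$ such that, on the cone $\mathcal N=\{|q|\le\delta_0\}$, we have $\{q,G\}\ge c$ everywhere and $\{q,\hat G\}\ge0$ wherever $|\hat G|\le\delta_0$.

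Let $\nu$ be a smooth, odd, nondecreasing function with $\nu'(0)>0$ and $\nu=1$ on $[\delta_0,\infty)$. Then $b=G/\nu(\hat G)$ is smooth, positive, and homogeneous of degree one. Put
\[
\ell=(1+b^2/R^2)^{-1/2},\qquad y_1=G\ell,\qquad y_2=b\ell .
\]
Differentiation gives, on $\mathcal N$,
\[
\{q,y_1\}=\ell^3\big(\{q,G\}+R^{-2}b^3\{q,\nu(\hat G)\}\big)\ge c\ell^3,\qquad
|\{q,y_2\}|=\ell^3|\{q,b\}|\le C\{q,y_1\}.
\]
For $k\le1$ let $x_R=R^{k-1}y_1$. For $k\ge1$ let $x_R=y_1(y_1^2+\delta^2y_2^2)^{(k-1)/2}$. In the second case,
\[
\{q,x_R\}=(y_1^2+\delta^2y_2^2)^{(k-3)/2}\Big((ky_1^2+\delta^2y_2^2)\{q,y_1\}+(k-1)\delta^2y_1y_2\{q,y_2\}\Big).
\]
Since $2\delta|y_1|y_2\le y_1^2+\delta^2y_2^2$, a small $\delta=\delta(k)>0$ makes this at least $c\,y_2^{k-1}\ell^3$ on $\mathcal N$.

In both cases, after a cutoff near $\xi=0$, each $x_R$ lies in $S^0$ and the family is bounded in $S^k$. Let $X_R$ be a self-adjoint quantization of $x_R$. Take a real $\zeta\in C_c^\infty(\mathbb{R})$ with $\zeta=1$ on $[0,1]$. Let $\phi_R(r)=R^{k-1}\zeta(r/R)^2$ if $k\le1$, and $\phi_R(r)=r^{k-1}\zeta(r/R)^2$ if $k\ge1$. These symbols are bounded in $S^{k-1}$ on $r\ge1$. For suitable $c,C>0$,
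\[
\{q,x_R\}+Cq^2|\xi|^{k-1}-c\,\phi_R(|\xi|)\ge0\qquad\text{for }|\xi|\ge1,
\]
because the second term dominates outside $\mathcal N$. The sharp G\aa rding inequality \cite[Theorem~18.1.14]{Hor} gives
\[
\ip{i[H,X_R]v}{v}+C\|Hv\|_{(k-1)/2}^2-c\ip{\phi_R(N)v}{v}\ge-C\|v\|_{k/2-1}^2 .
\]
Since $\ip{i[H,X_R]v}{v}=2\im\ip{Hv}{X_Rv}$, this proves \eqref{comm}. The same multipliers serve for nearby gauges, and only finitely many seminorms of $m$ enter. This gives the uniformity.

Now let $v\in H^s$ with $s\ge-1/2$ and $Hv$ smooth. Put $k=2s+2$ and $v_n=\zeta(N/n)v$. The commutators $[H,\zeta(N/n)]$ are bounded in $\Psi^{-1}$ and tend to zero on smooth functions. Hence $v_n\to v$ in $H^s$ and $Hv_n\to Hv$ in $H^{s+1}\subset H^{1/2}$. For fixed $R$ we have $X_R\in\Psi^0$, so \eqref{comm} passes from $v_n$ to $v$. Furthermore,
\[
|\ip{Hv}{X_Rv}|\le C\|Hv\|_{s+2}\|v\|_s
\]
uniformly in $R$. Letting $R\to\infty$ gives $v\in H^{s+1/2}$ and \eqref{boot}. Smoothness follows by iteration.
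\end{proof}

Let $\mathcal O_1$ be the set of $m\in\mathcal O$ for which $H_m$ is injective on $\HH$.

\begin{lem}
\label{lem:alt}
Every $m\in\mathcal O_1$ is nonresonant. For each smooth real $F\in\HH$, either $H_mv=F$ has a smooth solution, or there is a real distribution $w$ with
\[
H_mw=0,\qquad\|w\|_*<\infty,\qquad\ip{F}{w}\ne0 .
\]
\end{lem}

\begin{proof}
Write $H=H_m$. Consider smooth $v_n\in\HH$, bounded in $H^{-1}$, with $(H-i\eta_n)v_n=F_n$. Assume $\eta_n\downarrow0$ and $F_n\to F_\infty$ in $C^\infty$. Then
\[
\eta_n\|v_n\|^2=|\im\ip{F_n}{v_n}|\le C .
\]
So \eqref{comm} with $k=0$ bounds $\|v_n\|_*$. By \eqref{dyadic}, a subsequence converges in $H^{-3/4}$ to some $v$ with $Hv=F_\infty$ and $\|v\|_*<\infty$.

We claim that $v$ is smooth if $\im\ip{F_\inf ty}{v}=0$. In that case $\eta_n\|v_n\|^2\to0$. Apply \eqref{comm} with $k=1/2$, using
\[
|\ip{Hv_n}{X_Rv_n}|\le C\|F_n\|_{3/2}\|v_n\|_{-1}+C_R\,\eta_n\|v_n\|^2 .
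\]
Letting $n\to\infty$ with $R$ fixed gives $\|\Pi_{\le R}v\|^2\le CR^{1/2}$, with $C$ independent of $R$. Thus $v\in H^{-1/2}$, and the claim follows from Lemma~\ref{lem:comm}.

Now let $v_\eta=(H-i\eta)^{-1}F$. Suppose $\|v_\eta\|_{-1}\to\infty$ along a sequence $\eta\downarrow0$. The claim applies to the normalized sequence, with $F_\infty=0$. It gives a nonzero smooth element of $\HH$ in the kernel of $H$, which is impossible. So $v_\eta$ is bounded in $H^{-1}$, and $\eta\|v_\eta\|^2=|\im\ip{F}{v_\eta}|$ is bounded. This proves \eqref{nonres}.

Finally, let $v$ be a subsequential limit of $v_\eta$. If $\im\ip{F}{v}=0$, then $v$ is a smooth solution. Otherwise $w=\im v$ has the stated properties, since $H$ and $F$ are real.
\end{proof}

\begin{thm}
\label{thm:log}
Let $\Gamma_D=\emptyset$. For every gauge in an open dense subset of $\mathcal O$, the following hold.
\begin{itemize}
\item[(a)] There are $c,C>0$ such that $\ c/\log\tau\le\beta(\tau)^2\le C/\log\tau\ $ for all $\tau\ge2$.
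\item[(b)] Every infinitesimal bending in $H^{1/2}(\Gamma)^3$ is a rigid motion. There is an infinitesimal bending $\V u$ with $\Phi(\V u)=1$ that belongs to $H^s(\Gamma)^3$ for all $s<1/2$.
\end{itemize}
\end{thm}

\begin{proof}
By Lemma~\ref{lem:nonres}, $\mathcal O_1$ is dense in $\mathcal O$. Let $m_n\to m\in\mathcal O_1$, and let $v_n\in\HH$ be such that $H_{m_n}v_n$ converges in $C^\infty$. If $\|v_n\|$ is bounded, then by \eqref{boot} a subsequence of $v_n$ converges in $C^\infty$. If it were unbounded, normalization would give a nonzero element of $\HH$ in the kernel of $H_m$. So a convergent subsequence always exists.

Applied to unit vectors in the kernels of $H_{m_n}$, this shows that $\mathcal O_1$ is open. Applied to solutions of $H_{m_n}v_n=F_{m_n}$, it shows that
\[
\mathcal C=\{m\in\mathcal O_1:\ H_mv=F_m\text{ has a smooth solution}\}
\]
is closed in $\mathcal O_1$. By Lemma~\ref{lem:meager} and Baire's theorem, $\mathcal O_1\setminus\mathcal C$ is open and dense in $\mathcal O$.

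Fix $m\in\mathcal O_1\setminus\mathcal C$. It is nonresonant by Lemma~\ref{lem:alt}. Theorem~\ref{thm:ae} therefore gives the upper bound in (a) and the first statement in (b).

Take $w$ from Lemma~\ref{lem:alt} with $F=F_m$. Scale it so that $\varphi=N^{-1}w$ satisfies $\ip{\varphi}{f_m}=1$. Then $P_m\varphi=0$, and $\varphi\in H^s$ for all $s<1/2$. By Lemma~\ref{lem:lift}, $\V u_\varphi$ is the bending required in (b).

For the lower bound, let $\varphi_R=\Pi_{\le R}\varphi$. By \eqref{dyadic},
\[
\|\varphi_R\|_{1/2}^2\le C\log R,\qquad
\|P_m\varphi_R\|_{-2}^2=\|P_m(\varphi_R-\varphi)\|_{-2}^2\le C\|\varphi_R-\varphi\|^2\le C/R .
\]
Extend $\V u_{\varphi_R}$ into $\Omega$ by a bounded operator from $H^{1/2}(\Gamma)$ to $H^1(\Omega)$, and call the result $\V u_R$. By Lemma~\ref{lem:lift},
\[
\Phi(\V u_R)\to1\ \text{ as }R\to\infty,\qquad a_\tau(\V u_R,\V u_R)\le C(\log R+\tau/R).
\]
The choice $R=\tau$ gives $\theta(\tau)\ge c/\log\tau$ for large $\tau$. Lemma~\ref{lem:schur} and \eqref{trivial} complete the proof.
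\end{proof}

\subsection{Bodies with an escape function}

It remains to show that $\mathcal O$ is not empty. Regard $q_m$ as a function on the cosphere bundle of $\Sp$, which is a contact manifold of dimension three. Every contact vector field $Z$ on it is induced by a Hamiltonian $-G$ of degree one, and $Zq_m=\{q_m,G\}$. Thus an escape function is a contact vector field transverse to the surface $\{q_m=0\}$. This is convexity in the sense of Giroux \cite{Gir}. Morse--Smale criteria for it are given in \cite{Gir,CdV}. We verify it directly for small dents.

\begin{pro}
\label{pro:example}
Let $m_0$ be a gauge with $q_{m_0}\ge0$. Assume that the zero set of $q_{m_0}$ in the cosphere bundle is nonempty and consists of nondegenerate minima. Then $\mathcal O$ contains every nonconvex gauge $m$ near $m_0$ for which $0$ is a regular value of $q_m$. In particular, $m_0-t\in\mathcal O$ for all small $t>0$. The gauge of the convex body
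\[
x_2^2+x_3^2+(x_1^2+x_2^2)^2<1
\]
satisfies the assumption.
\end{pro}

\begin{proof}
There are finitely many zeros of $q_{m_0}$. For $m$ near $m_0$, each persists as a nondegenerate local minimum of $q_m$, and all zeros of $q_m$ are close to these minima. Near each zero of $q_{m_0}$ take Darboux coordinates with contact form $dz+x\,dy-y\,dx$. A Heisenberg translation preserves this form and moves the minimum of $q_m$ to the origin.

Completing the square, we write the quadratic part of $q_m$ as
\[
\mathsf Q(x-az,\,y-bz)+cz^2,
\]
with $\mathsf Q$ positive definite and $c>0$. The contact vector field $Z$ with contact Hamiltonian $2z(1+bx-ay)$ vanishes at the origin. Its linear part is
\[
(x+az)\partial_x+(y+bz)\partial_y+2z\partial_z .
\]
Consequently,
\[
Zq_m=2\mathsf Q(x-az,\,y-bz)+4cz^2+O(|(x,y,z)|^3).
\]
This is positive on a punctured neighborhood of the origin, whose size is uniform for $m$ near $m_0$. Since $0$ is a regular value, these punctured neighborhoods contain all zeros of $q_m$. Cutting off the Hamiltonians outside them and adding gives an escape function. The statement on $m_0-t$ follows from $q_{m_0-t}=q_{m_0}-t$.

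In the example, the Hessian of the defining function in a direction $e$ is at least
\[
2e_2^2+2e_3^2+4(x_1^2+x_2^2)e_1^2 .
\]
So the normal curvature vanishes only at $(0,0,\pm1)$ in the directions $(\pm1,0,0)$, and it does vanish there. Near these points, $(x_1,x_2,e_2)$ are coordinates on the unit tangent bundle. The lower bound shows that the minima are nondegenerate. Finally, $q_{m_0}$ is a positive multiple of the normal curvature in the direction annihilated by $\xi$.
\end{proof}

Every neighborhood of this convex body therefore contains an open set of shapes with $\beta(\tau)^2\asymp1/\tau$ and an open set with $\beta(\tau)^2\asymp1/\log\tau$.

\section{Conclusions}
\label{sec:concl}

A stiff coating changes the distinction between Dirichlet and traction boundary conditions in a way that depends on the dimension. In the plane it leaves the constant pressure under control unless the free boundary is circular, which is consistent with the spinal cord experiment of \cite{HW}. In space it locks that mode for almost every smooth star-shaped body. Uniform conditioning then requires a correction such as that of Proposition~\ref{pro:prec}, even with a traction boundary. The squared inf-sup constant decays like $1/\tau$ under positive curvature and at least as fast as $1/\log\tau$ almost always. The logarithmic rate is attained on an open set of unclamped nonconvex shapes. It arises because the trace space $H^{1/2}$ of the elastic body is exactly the critical space for infinitesimal rigidity.

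Three restrictions remain. The three-dimensional results require a star-shaped body. The lower bounds of Section~\ref{sec:nonconvex} are for an unclamped membrane without bending stiffness. Finally, we have not proved that $\mathcal O$ is dense among all nonconvex gauges. If it is, Theorem~\ref{thm:log} gives the logarithmic law on an open dense set of them. Without that density, our lower bound for generic nonconvex shapes is the one in Theorem~\ref{thm:generic}.

\end{document}
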